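# A COUPLING PROOF OF THE LIMIT THEOREMS FOR MIXTURES OF DIRICHLET AND BETA-NEUTRAL PRIORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brunner and Lo (1996) identified the limiting posterior distribution under a mixture of Dirichlet or conjugate beta-neutral priors with that of the Bayesian bootstrap. We obtain both cases from one coupling, in which the draws contributed by the prior are deleted from a random sequence. If the total prior masses are at most $M$ and $N\ge1$ observations are at risk at time $b$, the posterior and bootstrap survival curves can be coupled with expected uniform distance at most $M/(M+N)$ on $[0,b]$. Their limits therefore agree when $N/n$ and the Kaplan-Meier estimate at $b$ stay away from zero. The published censored data theorem bounds the prior masses only on $[0,b]$, and an example shows that it is false in that form. When the Kaplan-Meier estimate at $b$ has a limit in $(0,1)$, our theorem covers every case in which the published statement is true.

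*Key words and phrases:* Bayesian bootstrap, beta-neutral process, coupling, Dirichlet process, mixture priors, records.

## 1. Introduction

Gaussian limits for the Bayesian bootstrap were established by Lo (1987) for complete data and by Lo (1993) for right censored data. Brunner and Lo (1996), hereafter BL, transferred these limits to posterior distributions under mixtures of conjugate priors. Later, Kim and Lee (2004) used moment expansions to treat a large class of priors neutral to the right, without a mixing parameter.

For complete data the transfer is already short, because a Dirichlet posterior is a convex combination of a prior draw and a bootstrap draw; see BL, or Ray and van der Vaart (2021). The work lies in the censored case. There BL compare two infinite products factor by factor, bound the resulting first and second inverse moments of a gamma variable, and pass to the mixture with Lipschitz test functions.

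This paper replaces those estimates by one observation. A product-limit curve gives the probabilities of events concerning an iid sequence, and the prior can affect these events only if it is drawn before any observation that is still at risk. The only calculation left is the mean of a beta variable, and the resulting bound is sharp. We keep the gamma process construction of the posterior used by Lo (1993) and BL. The sampling interpretation of the product-limit curve is a form of Efron's (1967) redistribution to the right, and it rests on the independence of discrete record values (Shorrock (1972)). Our contribution is to combine it with a deletion coupling.

Section 2 proves Theorem 2.1 of BL, and Section 3 proves their Theorem 3.1. The latter needs a correction: its hypothesis must also control the prior mass beyond the interval under study. Section 4, which is not needed for the proofs, shows that this correction is unavoidable.

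The rest of this section gives the coupling. For a finite nonzero measure $\mu$ on a space $\mathcal X$, write $|\mu|$ for its total mass and $P_\mu$ for the law of an iid sequence drawn from $\mu/|\mu|$. Let $B\subset\mathcal X$ be measurable. An event is *decided at* $B$ if it depends only on the terms of the sequence up to and including the first one in $B$.

**Lemma 1.1.** *Let $\mu$ and $\nu$ be finite measures with $\mu(B)>0$. For every event $A$ decided at $B$,*

$$|P_{\mu+\nu}(A)-P_\mu(A)|\le\frac{|\nu|}{|\nu|+\mu(B)}.\tag{1.1}$$

**Proof.** Colour the mass of $\mu$ white and that of $\nu$ red, and make iid draws from the normalized total. The whole sequence has law $P_{\mu+\nu}$, and the subsequence of white draws has law $P_\mu$. The two agree through their first term in $B$, unless a red draw precedes the first white draw in $B$. The probability of this exception is the right side of (1.1). ∎

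Now fix the data $\boldsymbol x=(x_1,\dots,x_n)$; expectations and laws are conditional on $\boldsymbol x$. A gamma process with finite shape measure $\gamma$ is a purely atomic random measure whose masses on disjoint sets $C$ are independent $\mathrm{Gamma}(\gamma(C),1)$ variables. Our member priors are indexed by $\phi$ and specified by shapes $\gamma_\phi$, with total masses $m_\phi=|\gamma_\phi|$. The index has prior $v(d\phi)$ and posterior $v(d\phi|\boldsymbol x)$.

Draw $\phi$ from $v(d\phi|\boldsymbol x)$, and then a gamma process $\nu$ with shape $\gamma_\phi$. Independently, let $\mu_n=\sum_i Z_i\delta_{x_i}$, where the $Z_i$ are iid standard exponential variables. In each of our two models we shall find events $A_t$, decided at a set $B$, such that

$$\theta(t)=P_{\mu_n+\nu}(A_t)\quad\text{and}\quad\theta_n(t)=P_{\mu_n}(A_t)$$

are a posterior draw and a Bayesian bootstrap draw, respectively. Suppose $N=\#\{i:x_i\in B\}\ge1$. Given $\phi$, the variable $|\nu|/(|\nu|+\mu_n(B))$ is $\mathrm{Beta}(m_\phi,N)$, with mean $m_\phi/(m_\phi+N)$. Writing $\|\cdot\|$ for the supremum over $t$, we get from Lemma 1.1

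$$\|E\theta-E\theta_n\|\le E\|\theta-\theta_n\|\le\varepsilon_n:=\int\frac{m_\phi}{m_\phi+N}\,v(d\phi|\boldsymbol x).\tag{1.2}$$

In particular, $\varepsilon_n\le M/(M+N)$ if $M=\sup_\phi m_\phi$ is finite.

As in BL, spaces of cadlag functions carry the uniform norm and the projection $\sigma$-field, and limit laws are concentrated on separable sets (Pollard (1984), Chapter IV). Several sequences *have the same limit* if convergence in distribution of any one implies convergence of all to that law. By Slutsky's lemma, it suffices that their differences tend to zero in expected norm.

**Remark 1.1.** Randomizing $\phi$ also gives the abstract transfer principle, Lemma 1.1 of BL. There $\theta_{n,\phi}$ has the posterior law given $\phi$ in a normed space, and $d_n=r_n\sup_\phi E|\theta_{n,\phi}-\theta_n|\to0$ for a rate $r_n$. Drawing $\phi$ independently from $v(d\phi|\boldsymbol x)$ produces a posterior draw $\theta$ with $r_n|E\theta-E\theta_n|\le r_nE|\theta-\theta_n|\le d_n$. So $r_n(\theta-c)$ and $r_n(\theta_n-c)$ have the same limit, with either mean as $c$. If $\theta_{n,\phi}$ is not jointly measurable, one instead averages the corresponding inequality for bounded Lipschitz functions over $\phi$, as BL do.

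**Remark 1.2.** Inequality (1.2) holds for each data set with $N\ge1$. For random data, the conclusions below therefore hold almost surely, or in probability, whenever their hypotheses do.

## 2. Complete Data and Mixed Dirichlet Priors

Given $\phi$, let $F$ be a Dirichlet process on $\mathbb R$ with shape $\alpha_\phi$, and let the observations be iid from $F$. Given $\phi$ and $\boldsymbol x$, $F$ is a normalized gamma process with shape $\alpha_\phi+\sum_i\delta_{x_i}$ (Ferguson (1973)).

Take $\mathcal X=B=\mathbb R$ and $\gamma_\phi=\alpha_\phi$, and let $A_t$ be the event that the first term is at most $t$. Then $N=n$, and $\theta=F$ is a posterior draw, with mean $\hat F$. Also $\theta_n=D_n$ is Rubin's (1981) Bayesian bootstrap, whose mean is the empirical distribution function $\hat F_n$.

**Theorem 2.1.** *Suppose $\sup_\phi|\alpha_\phi|<\infty$, or more generally $n^{1/2}\varepsilon_n\to0$. Then the four processes*

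$$n^{1/2}(U-c),\qquad U\in\{F,D_n\},\quad c\in\{\hat F,\hat F_n\},$$

*have the same limit in $D[-\infty,\infty]$.*

**Proof.** By (1.2), each is within $2n^{1/2}\varepsilon_n$ of $n^{1/2}(D_n-\hat F_n)$ in expected norm. ∎

**Remark 2.1.** If $\|\hat F_n-F_0\|\to0$ for a distribution function $F_0$, then $n^{1/2}(D_n-\hat F_n)$ converges to a Brownian bridge composed with $F_0$ (Lo (1987)). Under Theorem 2.1 this is also the posterior limit. For a single Dirichlet prior, the sufficiency of a prior mass of order $o(n^{1/2})$ was noted by Hjort (1991).

## 3. Right Censored Data and Mixed Beta-Neutral Priors

An observation is now a point of $\mathcal X=[0,\infty)\times\{0,1\}$. Its first coordinate is its *time*, and its second is $1$ if it is uncensored. For a finite purely atomic measure $\mu$ on $\mathcal X$, define the product-limit curve

$$K_\mu(t)=\prod_{y\le t}\left(1-\frac{\mu\{(y,1)\}}{\mu([y,\infty)\times\{0,1\})}\right),\tag{3.1}$$

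where the product is over the atoms $(y,1)$ of $\mu$.

Let $\alpha_\phi$ and $\beta_\phi$ be finite measures on $[0,\infty)$. Let $\gamma_\phi$ be $\alpha_\phi$ on the uncensored copy of $[0,\infty)$ and $\beta_\phi$ on the censored copy, so that $m_\phi=|\alpha_\phi|+|\beta_\phi|$. The beta-neutral $(\alpha_\phi;\beta_\phi)$ prior is the law of (3.1) when $\mu$ is a gamma process with shape $\gamma_\phi$ (Lo (1993)).

Like BL, we work with member priors that are conjugate under independent censoring: observing $\boldsymbol x$ changes the shape to $\gamma_\phi+\sum_i\delta_{x_i}$. Hjort (1990) proves this when the distribution functions of $\alpha_\phi$ and $\beta_\phi$ are piecewise continuous and that of $\alpha_\phi$ has finitely many jumps. Thus $S=K_{\mu_n+\nu}$ is a draw from the mixture posterior, with mean $\hat S$. The curve $S_n=K_{\mu_n}$ is Lo's (1993) censored data Bayesian bootstrap, and its mean $\hat S_n$ is the Kaplan-Meier estimator.

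Fix $b>0$ and put $B=[b,\infty)\times\{0,1\}$, so that $N$ is the number at risk at $b$. A term of a sequence is a *record* if its time is strictly greater than the times of all earlier terms; the first term is always a record. For $t\le b$, let

$$A_t=\{\text{no uncensored record has time at most }t\}.$$

Every record after the first term in $B$ has time greater than $b$. Hence $A_t$ is decided at $B$.

**Lemma 3.1.** *If $\mu$ is finite and purely atomic and $\mu(B)>0$, then $K_\mu(t)=P_\mu(A_t)$ for $t\le b$.*

**Proof.** For $y\le b$, let $C_y$ be the event that $(y,1)$ occurs as a record. Equivalently, the first term with time at least $y$ is $(y,1)$. That term is distributed as $\mu$ conditioned on times at least $y$, so $P_\mu(C_y)$ is the fraction in (3.1). It is also independent of the string of terms preceding it, and that string determines every $C_z$ with $z<y$. The events $C_y$ are therefore independent. Up to a null set, $A_t$ says that $C_y$ fails for each of the countably many atoms $(y,1)$ with $y\le t$, so its probability is (3.1). ∎

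It follows that (1.2) applies to $S$ and $S_n$ on $[0,b]$.

**Theorem 3.1.** *For a mixture of conjugate beta-neutral priors and any data with $N\ge1$,*

$$E\sup_{t\le b}|S(t)-S_n(t)|\le\varepsilon_n.\tag{3.2}$$

*Assume further that*

$$\liminf_n\hat S_n(b)>0\quad\text{and}\quad\liminf_n N/n>0.\tag{3.3}$$

*If $\sup_\phi(|\alpha_\phi|+|\beta_\phi|)<\infty$, or more generally if $n^{1/2}\varepsilon_n\to0$, then the four processes*

$$n^{1/2}(U/c-1),\qquad U\in\{S,S_n\},\quad c\in\{\hat S,\hat S_n\},\tag{3.4}$$

*have the same limit in $D[0,b]$.*

**Proof.** Inequality (3.2) is (1.2). If the total masses are bounded, (3.3) gives $\varepsilon_n=O(1/n)$. By (1.2) and (3.3), the nonincreasing functions $\hat S$ and $\hat S_n$ eventually exceed some $s>0$ on $[0,b]$. All the curves take values in $[0,1]$, so

$$E\|U/c-S_n/\hat S_n\|\le s^{-2}\big(E\|U-S_n\|+\|c-\hat S_n\|\big)\le2s^{-2}\varepsilon_n=o(n^{-1/2}).\qquad∎$$

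**Remark 3.1.** Suppose that, uniformly on $[0,b]$, $\hat S_n$ converges to a survival function $S_0$ and the fraction at risk at $t$ converges to $1-H_0(t-)$, where $H_0$ is a (sub)distribution function, $H_0(b)<1$ and $S_0(b)>0$. Theorem 5.1 of Lo (1993) gives $n^{1/2}(S_n/\hat S_n-1)\to W\circ C_0$ in distribution, where $W$ is a Brownian motion and

$$C_0(t)=\int_{[0,t]}\frac{d(1-S_0)(u)}{S_0(u)\{1-H_0(u-)\}}.$$

Under Theorem 3.1 this is also the posterior limit. As in BL, Lo's bootstrap theorems serve only to identify the common limit; they play no part in the proofs of Theorems 2.1 and 3.1.

**Remark 3.2.** The bound (3.2) is sharp. Let $\alpha_\phi=M\delta_b$ and $\beta_\phi=0$, and let all observed times exceed $b$. Then $S_n=1$ on $[0,b]$ and $1-S(b)$ is $\mathrm{Beta}(M,n)$, so equality holds for every coupling.

**Remark 3.3.** The successive records imitate Efron's (1967) algorithm, in which a censored observation passes its mass to those beyond it. Closely related descriptions are the risk set imputation of Taylor, Murray and Hsu (2002) and the recursion of Tichy (2025).

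## 4. The Boundedness Condition

Theorem 3.1 of BL assumes that $\hat S_n(b)$ and $N/n$ have positive limits, and that

$$a:=\sup_\phi\{\alpha_\phi[0,b]+\beta_\phi[0,b]\}<\infty.\tag{4.1}$$

However, prior mass beyond $b$ enters every denominator in (3.1), and the first display in the proof of their Lemma 3.1 omits it. The omission affects the statement as well as the proof.

**Example 4.1.** Take $b=1$, $v(k)=2^{-k}$ for $k=1,2,\dots$, and $\beta_k=0$. Let $\alpha_k$ have density $1$ on $[0,1]$ and density $k$ on $(1,2]$. Then (4.1) holds with $a=1$. Let the data be uncensored and iid uniform on $[0,2]$. Almost surely they are distinct and $\hat S_n(1)=N/n\to1/2$.

The member priors are Dirichlet processes, so the Pólya urn formula for distinct observations (Antoniak (1974)) gives

$$v(k|\boldsymbol x)\propto w_k=\frac{2^{-k}k^N}{(k+1)\cdots(k+n)}.$$

Comparison with the single term $w_n$ yields

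$$v(k\le n/100\,|\,\boldsymbol x)\le\frac{(n/100)^N}{n!\,w_n}=100^{-N}2^n\binom{2n}{n}\le100^{-N}8^n\to0.$$

Given $k$, the variable $S(1)$ is $\mathrm{Beta}(k+N,\,n-N+1)$. Its variance is at most $1/n$. Its mean increases with $k$, and at $k=n/100$ it tends to $51/101>0.504$. Hence $P(S(1)>0.504\,|\,\boldsymbol x)\to1$, and $n^{1/2}(S(1)/\hat S_n(1)-1)$ diverges in posterior probability. In contrast, $S_n(1)$ is $\mathrm{Beta}(N,n-N)$, so $n^{1/2}(S_n(1)/\hat S_n(1)-1)$ has mean zero and bounded variance. The two processes cannot have the same limit.

Inconsistency caused by unbounded Dirichlet masses goes back to Freedman and Diaconis (1983), and Linero (2026) gives a simple example with continuous data. The point here is that the offending mass may lie wholly outside $[0,b]$.

The next result shows that, under the assumptions of BL and with $S_0(b)<1$, the condition $n^{1/2}\varepsilon_n\to0$ in Theorem 3.1 is also necessary.

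**Proposition 4.1.** *Assume (4.1), $\liminf_nN/n>0$, and $\hat S_n(b)\to S_0(b)\in(0,1)$. If the four processes (3.4) converge to a common limit, then $n^{1/2}\varepsilon_n\to0$.*

**Proof.** Let $\nu'$ be the restriction of $\nu$ to times greater than $b$, let $\tau_\phi$ be the total mass of its shape, and put $S'=K_{\mu_n+\nu'}$. Lemmas 1.1 and 3.1 give $E|S(b)-S'(b)|\le a/N$.

Run the coupling of Lemma 1.1 with $\mu_n$ white and $\nu'$ red. If the white subsequence lies in $A_b$, so does the whole sequence. The whole sequence also lies in $A_b$ when its first draw is red, an event independent of the white subsequence. Thus

$$S'(b)-S_n(b)\ge\frac{|\nu'|}{|\nu'|+|\mu_n|}\{1-S_n(b)\}.$$

The two factors are independent, because $S_n$ depends only on $\mu_n/|\mu_n|$. With $\eta_n=\int\tau_\phi(\tau_\phi+n)^{-1}v(d\phi|\boldsymbol x)$, we obtain

$$\hat S(b)-\hat S_n(b)\ge\{1-\hat S_n(b)\}\eta_n-a/N.\tag{4.2}$$

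Next put $X_n=n^{1/2}(S_n(b)/\hat S_n(b)-1)$ and $\rho_n=\hat S_n(b)/\hat S(b)$. By hypothesis, $X_n$ and

$$n^{1/2}(S_n(b)/\hat S(b)-1)=\rho_nX_n+n^{1/2}(\rho_n-1)$$

have a common limit. Tightness of both sequences forces $\rho_n\to1$. No probability law on the line is invariant under a nonzero shift, so $n^{1/2}(\rho_n-1)\to0$. The left side of (4.2) is therefore $o(n^{-1/2})$, and so is $\eta_n$. Finally, $m_\phi\le a+\tau_\phi$ gives $\varepsilon_n\le a/N+(n/N)\eta_n$. ∎

## 5. Concluding Remarks

Lemma 1.1 holds simultaneously for all events decided at $B$, so it controls more than the uniform norm. The time of the first uncensored record (infinite if there is none) has survival function $K_\mu$ on $[0,b]$, and whether it lies in a Borel set $C\subset[0,b]$ is decided at $B$. Consequently (3.2) remains true when the supremum runs over the differences of the probabilities that $S$ and $S_n$ assign to all such sets $C$. When $S_0(b)=1$, Theorem 3.1 still applies, but we do not claim that its condition is necessary.
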